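# On Infinite-Horizon Prediction-Based Properties under Clocked Observation: Finite Memory, Supervisor Synthesis and a Decidability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction-based property constrains what an observer of a controlled discrete-event system can foresee. Cui, Chen, Giua and Yin solved supervisor synthesis for finite prediction horizons and left infinite horizons open. We treat infinite horizons under two assumptions, both automatic under full observation: the observer can count steps, and the property depends only on its forecast, which lists the state colours possible at each future instant. A property has *bounded alternation* if its truth value changes a bounded number of times as a forecast becomes less precise. We prove that every enforceable ω-regular property of bounded alternation is enforced by a finite-state supervisor. For safety properties in this class, synthesis is decidable, though not in primitive recursive time, and every solvable instance has a computable maximally permissive supervisor. Without safety the problem is undecidable in general, but remains decidable for properties that only demand precision. For ω-regular safety properties, bounded alternation is the exact boundary: adding any other such property makes synthesis undecidable, once union, intersection, recolouring and residuals are allowed.

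## I. Introduction

### A. Motivations

A supervisor of a discrete-event system (DES) determines both what the system does and what can be foreseen about it. An operator wants early warning of faults [2]. A system with a secret wants to keep an eavesdropper from learning when a secret state will be visited [3].

Cui, Chen, Giua and Yin [1] unified such requirements as *prediction-based properties* and solved their synthesis problem for a finite horizon. Their supervisor guesses the entries of each prediction and verifies the guess one step at a time. They name infinite horizons as future work.

**The Challenge of Unbounded Promises.** With an infinite horizon, each observation creates a promise that may never be discharged. A promise such as "at every instant, some continuation avoids the secret" couples branches that separated arbitrarily long ago. Conditions of this kind are not regular properties of trees [6], so synthesis by tree automata does not apply. It is not even clear that finite memory suffices.

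### B. Our Results and Contributions

We make two assumptions throughout.

1. Observation is *clocked*: an unobservable event produces a blank tick instead of being erased.
2. The property is an ω-regular condition on the *forecast*, which merges the predictions of all strings consistent with the observation.

The three applications in [1] depend only on merged predictions. For fully observed plants, clocking and merging change nothing.

Forecasts are ordered by precision. Secrecy requirements survive a loss of precision, and predictability requirements survive a gain. Their Boolean combinations are exactly the properties of bounded alternation, which include every finite-horizon condition on forecasts. We prove the following.

- **Finite memory.** Every enforceable property of bounded alternation has a finite-state supervisor (Theorem 1).
- **Synthesis.** Synthesis is decidable for safety properties of bounded alternation. It is also decidable for positive combinations of finite-horizon conditions and demands for precision (Theorem 2). In the safety case, a maximally permissive solution is computable whenever a solution exists (Theorem 3).
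- **Cost.** Already under full observation, the safety case is not primitive recursive, and the general bounded-alternation case is undecidable (Theorem 4).
- **Boundary.** Extend the monotone safety properties by one ω-regular safety property $W$, allowing union, intersection, recolouring and residuals. Synthesis stays decidable if and only if $W$ has bounded alternation (Theorem 5).

The key observation is that the scopes of pending promises are nested or disjoint. Monotonicity makes all but boundedly many layers of this nesting redundant. What remains is well-quasi-ordered, so any solution can be folded into a finite one.

### C. Related Works

*1) Verification and synthesis of predictions.* Predictability was introduced in [2]. Yang and Yin [3] verify pre-opacity over an infinite horizon, and show that a single instant suffices under full observation. Haar et al. [4] enforce predictability through games. Previewed predictions are used for unpredictable planning in [5] and for general finite-horizon properties in [1]. The latter needs neither a clock nor merged predictions.

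*2) Synchronization in branching-time logic.* Chatterjee and Doyen [6] extend CTL with operators such as "at some depth, all paths satisfy $p$", and decide model checking. Here the tree must be synthesized.

*3) Well-structured systems.* Our proofs use several known tools: self-covering runs [7], better-quasi-orders [8], [11], [12], the breakpoint construction [10], Hausdorff's difference chains, and lower bounds for lossy counter machines [13]–[15]. Orders on nested multisets also occur in the analysis of nested Petri nets [9].

### D. Organization

Sections II and III give the model and the problem. Section IV develops the information structure, and Section V derives the synthesis results. Section VI establishes their limits, and Section VII concludes. Longer proofs are in the Appendix.

## II. Preliminary

### A. System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and generated language $\mathcal L(G)$. We write $\delta(s)$ for $\delta(x_0,s)$.

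Let $\Sigma_o$ be the set of observable events and $\Delta=\Sigma_o\cup\{\tau\}$. The *clocked projection* $P:\Sigma^*\to\Delta^*$ keeps each observable event and replaces every other event by $\tau$.

### B. Supervisory Control

Let $\Sigma_{uc}$ be the set of uncontrollable events and $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$. A supervisor is a map $S:\Delta^*\to\Gamma$. It is *finite-state* if a finite Moore machine computes it.

The language $\mathcal L(S/G)$ contains $\epsilon$. It contains $s\sigma$ exactly when $s\in\mathcal L(S/G)$, $s\sigma\in\mathcal L(G)$ and $\sigma\in S(P(s))$. The words of $P(\mathcal L(S/G))$ are the *observations*.

The estimate $\mathcal E_S(\alpha)$ is the set of states reached by closed-loop strings with projection $\alpha$. Under decision $\gamma$ and symbol $o\in\Delta$, an estimate $q$ is updated to
$$\mathrm{Post}(q,\gamma,o)=\{\delta(x,\sigma):x\in q,\ \sigma\in\gamma,\ P(\sigma)=o\}.$$
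A decision $\gamma$ is *live at* $q$ if every $x\in q$ has a defined event in $\gamma$. We call $S$ *live* if $S(\alpha)$ is live at $\mathcal E_S(\alpha)$ for every observation $\alpha$. Equivalently, the closed loop has no deadlock.

## III. Notions of Infinite-Horizon Prediction-Based Properties

### A. Forecasts and Tests

Fix a colouring $\chi:X\to C$ with $C$ finite. For example, the colour of a state may record which critical regions contain it. Let $\mathbb A=2^C\setminus\{\emptyset\}$.

**Definition 1 (Forecasts).** For a live supervisor $S$, the forecast at an observation $\alpha$ is the word $\xi^S(\alpha)\in\mathbb A^\omega$ with
$$\xi^S(\alpha)[k]=\{\chi(\delta(st)):st\in\mathcal L(S/G),\ P(s)=\alpha,\ |t|=k\}.$$

For one critical region, the three letters of $\mathbb A$ are the values $\mathtt Y,\mathtt N,\mathtt U$ of [1]. Since $P$ preserves length,
$$\xi^S(\alpha)[j+k]=\bigcup_{|\beta|=j}\xi^S(\alpha\beta)[k],\tag{1}$$
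where $\alpha\beta$ ranges over observations.

Write $w\le w'$ if $w[k]\subseteq w'[k]$ for all $k$, both for infinite words and for finite words of equal length. Larger forecasts are less precise. The symbols $\uparrow$ and $\downarrow$ denote upward and downward closure.

**Definition 2 (Tests).** A *test* is an ω-regular set $\Phi\subseteq\mathbb A^\omega$, given by a Büchi automaton. It is

- an *ambiguity test* if it is upward closed;
- a *certainty test* if it is downward closed;
- *monotone* if it is of one of these two kinds;
- a *safety test* if every word outside $\Phi$ has a prefix with no extension in $\Phi$;
- *finite-horizon* if, for some $H$, membership depends only on positions $0,\dots,H$.

**Problem 1 (Infinite-Horizon Supervisor Synthesis).** Given $G,\Sigma_o,\Sigma_{uc},\chi$ and a test $\Phi$, find a live supervisor $S$ with $\xi^S(\alpha)\in\Phi$ for every observation $\alpha$, or report that none exists.

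### B. Bounded Alternation

**Definition 3 (Bounded Alternation).** A chain $w_1\le\dots\le w_n$ *alternates* for $\Phi$ if exactly one of any two consecutive words is in $\Phi$. The test has *bounded alternation* if its alternating chains have bounded length.

**Lemma 1.** A test has bounded alternation if and only if it is a Boolean combination of monotone tests. In that case one can compute ambiguity tests $U_i$ and certainty tests $D_i$ with
$$\Phi=\bigcup_{i=1}^r(U_i\cap D_i).\tag{2}$$

*Proof.* Along a chain, a monotone test changes value at most once. A Boolean combination changes only when a component does.

Conversely, put $V_0=\mathbb A^\omega$. Let $V_{n+1}={\uparrow}(V_n\cap\Phi)$ for even $n$, and $V_{n+1}={\uparrow}(V_n\setminus\Phi)$ for odd $n$. These are computable ambiguity tests with $V_{n+1}\subseteq V_n$. If $V_n\ne\emptyset$, there is an alternating chain of length $n$. Hence some $V_n$ is empty.

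For a word $w$, let $n$ be the last index with $w\in V_n$. Then $w\in\Phi$ exactly when $n$ is odd, since otherwise $w\in V_{n+1}$. Thus $\Phi=\bigcup_{n\text{ odd}}(V_n\setminus V_{n+1})$. ∎

A finite-horizon test is a finite union of cylinders, and
$$w\mathbb A^\omega={\uparrow}(w\mathbb A^\omega)\cap{\downarrow}(w\mathbb A^\omega).\tag{3}$$
It is therefore built from monotone safety tests by unions and intersections.

### C. Applications

*1) Intention security.* The condition "no instant $k\ge K$ is certainly secret" is an ambiguity safety test. So is the weaker "at most $r$ instants are certainly secret". Requiring either only when $\xi[0]$ shows that a mission has started preserves safety and bounded alternation.

*2) Prognosis and coordination.* The infinite-horizon form of predictability in [1] says that a fault is impossible at instant $K$ or certain at some instant $k\ge K$. This is a certainty test. So is "the robot is certainly docked at infinitely many instants". The condition "for each instant, it is known whether a shared resource will be occupied" is a certainty safety test.

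*3) Conditions that reduce to one instant.* Suppose $\mathcal F\subseteq\mathbb A$ is closed under unions. By (1), requiring $\xi[k]\in\mathcal F$ for all $k\ge K$ at every observation is equivalent to requiring $\xi[K]\in\mathcal F$ at every observation. This covers unconditional pre-opacity and anonymity.

## IV. Information Structure with Nested Obligations

### A. Challenges in Infinite-Horizon Synthesis

The number of observations that share an estimate can decide solvability.

**Example 1.** Take the fully observed plant
$$0\xrightarrow{a}1,\quad 0\xrightarrow{b}1,\quad 1\xrightarrow{w}1,\quad 1\xrightarrow{g}2,\quad 2\xrightarrow{r}1,$$
where $w$ and $g$ are controllable. Each state is its own colour. The test requires $|\xi[1]|=1$. If $\xi[0]=\{0\}$, it also requires $\xi[k]\ne\{1\}$ for all $k\ge2$.

The closed loop formed by the prefixes of $a(gr)^\omega$ and $bw(gr)^\omega$ is a solution, with initial forecast $\{0\}\{1\}\{1,2\}^\omega$. Its two branches take turns avoiding state 1.

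Deleting $b$ leaves the possible estimates unchanged, but destroys solvability. The closed loop must then be a single path, which is in state 1 at instant 2 or 3.

Our information states therefore describe all observations of a given length together.

### B. Obligations and Their Evolution

Fix a representation (2). Take the disjoint union of Büchi automata for the $U_i$ and $D_i$, with initial states $m_i^\uparrow$ and $m_i^\downarrow$. Let $M=M^\uparrow\,\dot\cup\,M^\downarrow$ be its state set and $F$ its accepting set.

We *saturate* this automaton. For each transition $m\xrightarrow{a}m'$, add $m\xrightarrow{b}m'$ for all letters $b\supseteq a$ if $m\in M^\uparrow$, and for all letters $b\subseteq a$ if $m\in M^\downarrow$. By monotonicity, the languages $U_i$ and $D_i$ are unchanged.

**Definition 4 (Information States).** An information state $\imath=(T,e,O)$ consists of

- a finite nonempty set $T$ of *tokens*;
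- a nonempty estimate $e(\ell)\subseteq X$ for each $\ell\in T$;
- a finite multiset $O$ of *obligations* $(m,f,B)$, with $m\in M$, a flag $f\in\{0,1\}$ and a nonempty *block* $B\subseteq T$.

Any two blocks must be nested or disjoint. We write $\chi(B)=\bigcup_{\ell\in B}\chi(e(\ell))$.

An obligation asks that the merged forecast of its block be accepted from $m$.

**Definition 5 (Steps).** A step from $\imath$ has four parts.

1. Each token $\ell$ chooses a decision $\gamma_\ell$ live at $e(\ell)$, and an index $i\le r$. The obligations $(m_i^\uparrow,1,\{\ell\})$ and $(m_i^\downarrow,1,\{\ell\})$ are added.
2. Each obligation $(m,f,B)$ takes a transition $m\xrightarrow{\chi(B)}m'$. Its flag becomes 1 if $m'\in F$. It is dropped if every word is accepted from $m'$.
3. Each token $\ell$ is replaced, in $T$ and in all blocks, by its children. There is a child $\ell o$, with estimate $\mathrm{Post}(e(\ell),\gamma_\ell,o)$, whenever this set is nonempty.
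4. If all flags are now 1, they may all be set to 0. The step is then a *reset*.

Every token has a child, so a step yields an information state. A *run* is an infinite sequence of steps starting from the single token $\epsilon$, with estimate $\{x_0\}$ and no obligations. It is *fair* if it has infinitely many resets.

**Lemma 2.** The decisions of a fair run define a solution of Problem 1. Conversely, every solution supplies the decisions of a fair run.

*Proof.* After $n$ steps, the tokens are the observations of length $n$, with their estimates. By (1), an obligation created at $\alpha$ reads the successive letters of $\xi^S(\alpha)$.

In a fair run, an obligation that is never dropped visits $F$ between any two resets after its creation. The word of a dropped obligation is accepted as well. Hence each forecast lies in some $U_i\cap D_i$.

Given a solution, choose for each observation a suitable $i$ and accepting runs of both automata. Reset whenever possible. After a reset, finitely many flags are 0. Each eventually becomes 1 or disappears, and new obligations have flag 1. So another reset occurs. ∎

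### C. Comparison of Information States

**Definition 6 (Covering).** Write $\imath\preceq\imath'$ *via* $h:T'\to T$ if $h$ preserves estimates and every $(m,f,B')\in O'$ has a *match* $(m,f,B)\in O$ such that
$$B\subseteq h(B')\ \text{ if }m\in M^\uparrow,\qquad h(B')\subseteq B\ \text{ if }m\in M^\downarrow.$$

Composing the maps shows that $\preceq$ is transitive.

**Lemma 3.** Let $\imath\preceq\imath'$ via $h$, and let $\imath\to\jmath$ be a step. There is a step $\imath'\to\jmath'$ in which each token $\ell$ copies the choices of $h(\ell)$, and $\jmath\preceq\jmath'$ via $\ell o\mapsto h(\ell)o$. It is a reset if the given step is.

*Proof.* Match the new obligations of $\ell$ with those of $h(\ell)$. For a matched pair, the letter $\chi(B')=\chi(h(B'))$ contains $\chi(B)$ in the ambiguity case, and is contained in $\chi(B)$ in the certainty case. By saturation, the obligation can move to the same automaton state as its match. The two then have equal flags and are dropped together.

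The children of $B'$ map onto the children of $h(B')$, so the required inclusions persist. If the given step is a reset, all matches have flag 1, so the new step can reset too. ∎

**Lemma 4.** Every infinite sequence $\imath_0,\imath_1,\dots$ of information states has indices $i<j$ with $\imath_i\preceq\imath_j$.

*Proof.* See the Appendix. ∎

## V. Supervisor Realizations and Control Synthesis Algorithms

### A. Finite-State Realization

**Theorem 1.** Under clocked observation, let $\Phi$ be a test of bounded alternation. If Problem 1 has a solution $S$, it has a finite-state solution. For any $n$, this solution can be chosen to agree with $S$ on all words shorter than $n$.

*Proof.* Let $\imath_0\to\imath_1\to\cdots$ be a fair run for $S$, with token sets $T_k$. Apply Lemma 4 to the states reached by resets. This gives $n\le i<j$ with $\imath_i\preceq\imath_j$ via some $h:T_j\to T_i$, where the step into $\imath_j$ is a reset.

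Define $S'$ with memory set $T_0\cup\dots\cup T_{j-1}$ and initial memory $\epsilon$. In memory $\ell$ it outputs $S(\ell)$. On reading $o$ it moves to $\ell o$ if $|\ell|<j-1$, and to $h(\ell o)$ otherwise. Its values on words that are not observations are irrelevant. On those shorter than $n$, we copy $S$, using finitely many additional memory states.

Put $\bar k=k$ for $k<j$, and $\bar k=i+((k-i)\bmod(j-i))$ for $k\ge j$. We construct a run $(\imath'_k)$ with the decisions of $S'$. The invariant is that $\imath_{\bar k}\preceq\imath'_k$ via the map sending each observation to its memory.

Start with $\imath'_0=\imath_0$. Given $\imath'_k$, use Lemma 3 to copy the step $\imath_{\bar k}\to\imath_{\bar k+1}$. If $\bar k+1=j$, compose the resulting map with $h$. This is exactly the memory update, so the invariant persists.

The new run has a reset in every period. By Lemma 2, $S'$ is a solution. ∎

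### B. Supervisor Synthesis Algorithm

A given finite-state supervisor can be checked effectively. Its pairs of memory and estimate form a finite graph, on which liveness is a local condition. From each pair, the sets of pairs reachable in $k$ steps form a computable, ultimately periodic sequence. Thus there are finitely many forecasts, each ultimately periodic, and their membership in $\Phi$ is decidable.

Call a table $\Delta^{<n}\to\Gamma$ *refuted* if either

- its decision at some observation is not live; or
- for some observation $\alpha$ with $|\alpha|\le n$, the prefix $\xi(\alpha)[0]\cdots\xi(\alpha)[n-|\alpha|]$ has no extension in $\Phi$.

The table determines these prefixes. For a safety test, a supervisor is a solution exactly when none of its tables is refuted.

**Algorithm 1.** For $n=1,2,\dots$:

1. If a supervisor with at most $n$ memory states is a solution, return it.
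2. If every table on $\Delta^{<n}$ is refuted, report that there is no solution.

### C. Correctness and Permissiveness

**Theorem 2.** Under clocked observation, Problem 1 is decidable, and a finite-state solution is computable whenever a solution exists, in each of these cases:

(a) $\Phi$ is a safety test of bounded alternation;

(b) $\Phi$ is given by unions and intersections of finite-horizon tests and certainty tests, which need not be safety tests.

*Proof.* For (a), both answers of Algorithm 1 are sound. If a solution exists, the algorithm stops by Theorem 1. If an unrefuted table exists for every $n$, König's lemma yields a supervisor with no refuted table, hence a solution. So the algorithm also stops when there is none. Part (b) is proved in the Appendix. ∎

By Section III-C, part (b) covers every conjunction of the infinite-horizon forms of pre-opacity, anonymity and predictability.

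**Theorem 3.** For a solvable instance of Theorem 2(a), one can construct a program computing a solution $S$ such that no solution $S'$ has $\mathcal L(S/G)\subsetneq\mathcal L(S'/G)$.

*Proof.* See the Appendix. ∎

We do not claim that this maximally permissive supervisor is finite-state.

## VI. Complexity and the Decidability Boundary

### A. Complexity Analysis

**Theorem 4.** The following hold already for fully observed plants.

(a) For safety tests of bounded alternation, Problem 1 cannot be decided in primitive recursive time.

(b) For arbitrary tests of bounded alternation, Problem 1 is undecidable.

*Proof.* See the Appendix. ∎

### B. Necessity of Bounded Alternation

Let $W$ be a test over colours $C$. A *copy* of $W$ over colours $C'$ is a test
$$\{\xi:u\,\pi(\xi)\in W\}.$$
Here $\pi:C'\to C$ is a recolouring, applied to every letter, and $u\in\mathbb A^*$ selects a residual of $W$.

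Let $\mathrm{SYN}(W)$ be Problem 1 for tests built by unions and intersections from monotone safety tests and copies of $W$.

**Lemma 5.** A safety test $W$ has unbounded alternation if and only if there are a finite word $u$, an ultimately periodic word $v$, and words $\mathbf x,\mathbf g,\mathbf z,\mathbf y$ of a common length $d\ge1$ such that

1. these four words form a chain with ends $\mathbf x$ and $\mathbf y$, in either order; and
2. for all $i,j\ge0$,
$$u\,\mathbf x^i\mathbf g\,\mathbf y^jv\in W,\qquad u\,\mathbf x^i\mathbf z\,\mathbf y^jv\notin W.$$

*Proof.* See the Appendix. ∎

Such a test can inspect the first, or the last, of a group of branches to switch from $\mathbf x$ to $\mathbf y$. Applied to nested groups, it forces the branches to switch one at a time. They then form an exact counter.

**Theorem 5.** Under clocked observation, the following are equivalent for every safety test $W$:

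(i) $W$ has bounded alternation;

(ii) every solvable instance of $\mathrm{SYN}(W)$ has a finite-state solution;

(iii) $\mathrm{SYN}(W)$ is decidable.

Whether these conditions hold is decidable from $W$.

*Proof.* See the Appendix. ∎

The theorem concerns tests used in combination. A test of unbounded alternation can be easy when imposed alone, as anonymity is.

## VII. Conclusion

For ω-regular conditions on clocked forecasts, bounded alternation guarantees finite-state supervisors. Among safety tests, it describes the largest decidable class that contains the monotone ones and is closed under union, intersection and copies. We have not determined the exact complexity of the decidable cases. Observers without a clock, and properties that distinguish the predictions of individual indistinguishable strings, lie outside these results.

## Appendix

### Proof of Lemma 4

We use these facts about better-quasi-orders (bqos) [11], [12]; see also [8].

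- Every infinite sequence $(y_n)$ in a bqo has $i<j$ with $y_i\le y_j$.
- Finite quasi-orders are bqos. Finite products of bqos, and quasi-orders induced by maps into bqos, are bqos.
- If $Y$ is a bqo, so are its finite multisets under injective domination, and its downward closed subsets under inclusion.

*Pruning.* For each label $(m,f)$, keep one copy of each inclusion-minimal block if $m\in M^\uparrow$, and of each inclusion-maximal block if $m\in M^\downarrow$. Delete the other obligations. The original and pruned states cover each other via the identity.

Remaining blocks with the same label are incomparable, hence disjoint. So each token belongs to at most $2|M|$ obligations.

Represent the pruned state by a tree with a specially labelled root. Its other inner nodes are the obligations, labelled $(m,f)$ and arranged by inclusion of blocks. Equal blocks are stacked in any order. The leaves are the tokens, labelled by their estimates. There are finitely many labels, and the height is at most $2|M|+1$.

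*An order on trees.* Define $t\sqsubseteq t'$ recursively. The root labels must agree, and there must be a surjection $g$ from the immediate subtrees of $t'$ onto those of $t$, counted with multiplicity, with $g(s)\sqsubseteq s$ for all $s$.

These surjections map each node of $t'$ to a node of $t$ with the same label. They map the leaves below that node *onto* the leaves below its image. Hence $t\sqsubseteq t'$ implies $\imath\preceq\imath'$.

It remains to show that $\sqsubseteq$ is a bqo on trees of height at most $k$. For $k=0$ there are finitely many trees. For $k>0$, let $Y$ be the bqo of trees of smaller height. Let $A,A'$ be the multisets of immediate subtrees of $t,t'$. The required surjection exists exactly when

1. $A$ is injectively dominated by $A'$; and
2. every member of $A'$ dominates some member of $A$.

Condition 2 says that $Y\setminus{\uparrow}A\subseteq Y\setminus{\uparrow}A'$. Thus $\sqsubseteq$ is induced by the map
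$$t\mapsto(\text{root label},\ A,\ Y\setminus{\uparrow}A)$$
into a product of three bqos. ∎

### Proof of Theorem 2(b)

By (3), we can choose (2) with $U_i={\uparrow}(w_i\mathbb A^\omega)$ and $|w_i|=H+1$. Recognize $U_i$ by a path ending in an accepting sink. An ambiguity obligation at depth $k$ of this path has at most $|\Delta|^k$ tokens, and it is dropped by depth $H+1$.

Prune an information state $\imath$ and form its tree as above. Work upward through the nodes that are neither ambiguity obligations nor below one. At each such node, keep one immediate subtree from each isomorphism class. Call the resulting information state $\imath^\circ$.

Mapping duplicates to the retained subtree shows that $\imath^\circ\preceq\imath$. The inclusion of the retained tokens shows that $\imath\preceq\imath^\circ$, because surviving ambiguity blocks are intact and surviving certainty blocks only shrink.

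Subtrees rooted at ambiguity obligations have bounded size. By induction on height, there are therefore finitely many reduced trees up to isomorphism.

Explore the finite graph, from the initial state, whose edges consist of a step followed by reduction. Reduction preserves the bounds on ambiguity blocks. By Lemma 3 and the two coverings, runs and infinite paths of this graph imitate each other, preserving resets.

So a fair run exists exactly when the graph has a reachable cycle containing a reset. By Lemma 2, this decides Problem 1. In the positive case, enumeration finds a finite-state solution by Theorem 1. ∎

### Proof of Theorem 3

It is decidable whether a finite assignment of decisions extends to a solution. Run Algorithm 1 on the supervisors and tables that agree with the assignment. Termination follows as before, using the last sentence of Theorem 1.

The *effect* of a decision $\gamma$ at $\alpha$ is the set of events in $\gamma$ defined at some state of the estimate at $\alpha$. It is empty if $\alpha$ is not an observation. The effects determine the closed-loop language.

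Process $\Delta^*$ by length and then lexicographically. At each word, among the decisions that keep the assignment extendable, choose one with inclusion-maximal effect. The resulting supervisor $S$ is computable. None of its tables is refuted, so it is a solution.

Suppose a solution $S'$ has a strictly larger language. Let $\alpha$ be the first word at which the effects differ. The estimates agree at $\alpha$ and at all earlier words. By language inclusion, the effect of $S'$ at $\alpha$ is strictly larger.

Overwriting $S'$ by $S$ on the earlier words changes no effect. Thus $S'(\alpha)$ was an extendable choice, contradicting maximality. ∎

### Broadcast Programs

The lower bounds use a common construction. A *broadcast program* has a finite state set $Q$, an initial state $q_0$, finitely many commands $c$, and rules $q\xrightarrow{c}R$ with $\emptyset\ne R\subseteq Q$. Each command has a witness set $Z_c\subseteq Q$, equal to $Q$ unless specified.

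An execution starts with one agent in $q_0$. In each round a command $c$ is chosen. Every agent applies a $c$-rule for its state and is replaced by one agent for each state in $R$. At least one resulting agent must lie in $Z_c$.

**Lemma 6.** From a broadcast program and $d\ge1$, one can construct in elementary time a fully observed plant $G_d$ and a test $\Phi_d$, built from monotone safety tests by unions and intersections, with the following property. The closed loops of solutions correspond exactly to the infinite executions. The agents after round $n$ are the observations of length $nd$, and each continues without branching for $d-1$ further steps.

*Proof.* The states are the triples $(q,c,i)$, where $0\le i<d$ and $c$ is a command or a start symbol $\#$. Put $x_0=(q_0,\#,0)$ and $Z_\#=Q$. Each state is its own colour. For every state $x$, there is an observable controllable event leading from every state to $x$.

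For $i<d-1$, the only *move* of $(q,c,i)$ is $\{(q,c,i+1)\}$. The moves of $(q,c,d-1)$ are the sets $R\times\{c'\}\times\{0\}$ for the rules $q\xrightarrow{c'}R$.

The test requires that $\xi[0]=\{x\}$ for some $x$, and that $\xi[1]$ be a move of $x$. If $x=x_0$, it also requires, for every $k$, that

1. all states in $\xi[k]$ carry the same command; and
2. some $(q,c,i)\in\xi[k]$ has $q\in Z_c$.

The requirement on moves is finite-horizon and makes every agent follow a rule. It also prevents $x_0$ from recurring. Condition 1 is a certainty safety test and enforces a common command. Condition 2 is an ambiguity safety test and enforces the witnesses. ∎

### Proof of Theorem 4

A lossy counter machine has increment, decrement and zero-test instructions, and its counters may decrease spontaneously. The existence of an infinite run from a given configuration cannot be decided in primitive recursive time [13]. The existence of a run visiting a given location infinitely often is undecidable [14], [15]. We may assume that the counters start at zero.

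Use the instructions as commands. A leader agent follows the control graph, and the value of counter $j$ is the number of agents in state $j$.

- On an increment of $j$, the leader creates an agent in state $j$.
- On a decrement of $j$, each agent in state $j$ stays there or enters $\mathsf{paid}$. The witness set is $\{\mathsf{paid}\}$.
- On a zero test of $j$, all agents in state $j$ become $\mathsf{idle}$.

An agent in $\mathsf{paid}$ becomes $\mathsf{idle}$ in the next round. In all other cases, non-leaders keep their state.

Every execution is a lossy run. Conversely, the instructions of any lossy run can be executed with exactly one agent paying for each decrement, since the resulting counter values dominate those of the run. Lemma 6 with $d=1$ gives (a).

For (b), also require at the initial observation that the given leader location be possible at infinitely many instants. This is an ambiguity test, so alternation remains bounded. ∎

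### Proof of Lemma 5

Suppose the words exist. For fixed $n$, the words $u\mathbf x^i\mathbf t\mathbf y^{n-i}v$, with $0\le i\le n$ and $\mathbf t\in\{\mathbf g,\mathbf z\}$, form a chain. The two words with the same $i$ are adjacent and differ in membership. So alternation is unbounded.

For the converse, the finitely many residuals of $W$ form a deterministic automaton. By safety, a word is in $W$ exactly when its run avoids the empty residual, which is absorbing. Let $\eta(w)$ be the transformation of states induced by a finite word $w$.

*A chain with a common tail.* Take a long alternating chain. Choose a length $\lambda$ by which all its non-members have reached the empty residual. Many members reach one common state after $\lambda$ letters. Keep these, and one non-member between each consecutive two.

Replace all tails after $\lambda$ letters by one ultimately periodic word accepted from the common state. The chain still alternates. Now insert words so that consecutive words differ at exactly one position.

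*A homogeneous family.* We can thus obtain arbitrarily many consecutive pairs that differ in membership. Each position increases at most $|C|-1$ times along a chain. So we can select many such pairs $(a_i,b_i)$ whose positions of difference satisfy $p_1<p_2<\cdots$. By the Erdős–Szekeres theorem, we may assume that the pairs occur along the chain in this order or in the reverse order.

Colour each triple $i<j<k$ by
$$\bigl(\eta(a_k[p_i,p_j)),\ \eta(a_i[p_j,p_k))\bigr),$$
where $a[p,p')$ is the factor on positions $p,\dots,p'-1$. Ramsey's theorem gives five indices, renamed $1,\dots,5$, whose triples have a common colour $(\eta_1,\eta_2)$. Put
$$\mathbf x=a_5[p_2,p_4),\quad \mathbf y=a_1[p_2,p_4),\quad u=a_3[0,p_2),\quad v=a_3[p_4,\infty).$$
The words $a_3,b_3$ differ only at $p_3$. They can therefore be written as $u\mathbf gv\in W$ and $u\mathbf zv\notin W$, in some order. Pair 3 lies between pairs 1 and 5 in the chain, which gives condition 1.

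We have $\eta(\mathbf x)=\eta_1$ and $\eta(\mathbf y)=\eta_2$. Splitting these words at $p_3$ shows that $\eta_1$ and $\eta_2$ are idempotent. The word $u$ ends with $a_3[p_1,p_2)$, whose image is $\eta_1$. The word $v$ begins with $a_3[p_4,p_5)$, whose image is $\eta_2$. Hence inserting copies of $\mathbf x$ after $u$, or of $\mathbf y$ before $v$, does not affect membership. This is condition 2. ∎

### Proof of Theorem 5

Copies, unions and intersections preserve safety and bounded alternation. So (i) implies (ii) by Theorem 1. Under (ii), Algorithm 1 always stops, which gives (iii).

To decide (i), search in parallel for an empty set $V_n$ in the proof of Lemma 1 and for the words of Lemma 5. Candidate words can be checked on the finite residual automaton. Exactly one search succeeds.

Now suppose that $W$ has unbounded alternation, and take $u,\mathbf x,\mathbf g,\mathbf z,\mathbf y,v,d$ from Lemma 5. We show that $\mathrm{SYN}(W)$ is undecidable.

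**Step 1: Transfer machines.** A transfer machine has counters *in* and *out*, both initially zero. Each program line does one of the following:

- it increments *out* and jumps;
- it decrements *in* if that counter is positive, exchanges the two counters otherwise, and jumps according to the case;
- it halts.

We require that no cycle of the program consist only of increments.

A pass that empties *in* and then exchanges the counters can multiply by a constant, divide by it, or test divisibility by it. Starting with one increment and one exchange, these machines therefore simulate two-counter machines on the encoding $2^a3^b$. Their halting problem is undecidable [16].

**Step 2: The broadcast program.** The commands are $\mathsf{inc},\mathsf{dec}_0,\mathsf{dec}_1,\mathsf{swap}$. A leader follows the program. It may use either $\mathsf{dec}_b$ for a decrement, and it has no rule at a halting line. A *phase* is a stretch of rounds delimited by swaps. At the first increment of each phase, the leader creates an agent in state $\mathsf{top}_0$.

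Cut $v$ into blocks $v_0v_1\cdots$ of length $d$. The block sequence is ultimately periodic, so a finite lasso of states $\mathsf r_0,\mathsf r_1,\dots$ can track it. For $b\in\{0,1\}$, the non-leaders have these rules.

- Under $\mathsf{inc}$, $\mathsf{top}_b$ splits into $\mathsf{fresh}_b$ and $\mathsf{top}_{1-b}$.
- Under $\mathsf{dec}_b$, $\mathsf{old}_b$ stays or becomes $\mathsf{fire}_b$. The witness set is $\{\mathsf{fire}_b\}$.
- Under $\mathsf{swap}$, $\mathsf{top}_b$ and $\mathsf{fresh}_b$ become $\mathsf{old}_b$, while $\mathsf{fire}_b$ and $\mathsf{spent}$ become $\mathsf r_0$. There is no rule for $\mathsf{old}_b$.
- In all remaining cases, $\mathsf{fire}_b$ becomes $\mathsf{spent}$, the states $\mathsf r_k$ advance along the lasso, and other states are unchanged.

The counter *in* is the number of $\mathsf{old}$ agents. The counter *out* is the number of $\mathsf{top}$ and $\mathsf{fresh}$ agents. An execution follows the machine faithfully unless two agents fire in the same round.

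In an infinite execution, every phase is finite. Indeed, each decrement consumes an $\mathsf{old}$ agent, and the program has no cycle of increments.

**Step 3: The copies of $W$.** For $b\in\{0,1\}$, assign to each state $q$ a word $\rho_b(q)$ of length $d$:

| State $q$ | $\rho_b(q)$ |
|---|---|
| leader, $\mathsf{top}$, $\mathsf{fresh}$, $\mathsf{old}$ | $\mathbf x$ |
| $\mathsf{fire}_b$ | $\mathbf g$ |
| $\mathsf{fire}_{1-b}$ | $\mathbf z$ |
| $\mathsf{spent}$ | $\mathbf y$ |
| $\mathsf r_k$ | $v_k$ |

Take $G_d$ from Lemma 6 and add a hidden component $\kappa\in C$ that never changes. A new initial state chooses $\kappa$ by unobservable uncontrollable events. Every later estimate has the form $\{x\}\times C$. Again, each state is its own colour.

For $x=(q,c,i)$, define $\pi_b(x,\kappa)=\kappa$ if $\kappa\in\rho_b(q)[i]$. Otherwise, let $\pi_b(x,\kappa)$ be a fixed element of $\rho_b(q)[i]$. Then
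$$\pi_b(\{x\}\times C)=\rho_b(q)[i].$$
The new initial state is recoloured arbitrarily.

Our test accepts every forecast beginning with the new initial state. Otherwise it requires $\Phi_d$ on the first components. When the current first component is $(\mathsf{top}_b,\mathsf{inc},0)$, it also requires
$$u\,\pi_b(\xi)\in W.\tag{4}$$
The case distinctions are finite-horizon tests, so this is an instance of $\mathrm{SYN}(W)$.

**Step 4: Exact counting.** Consider an infinite execution and a phase with $n$ increments. Number the agents born in it $1,\dots,n$. Agent $i$ is born in round $s_i$, in state $\mathsf{top}_{b_i}$, and the parities $b_i$ alternate. When agent $i$ splits, the $\mathsf{fresh}$ child keeps the number $i$.

Each agent $k$ fires in some round $t_k$ of the next phase, before that phase ends with a swap in round $t$. Agents firing together have the same parity.

The branches below the birth of agent $i$ are those of agents $i,\dots,n$. The recoloured forecast in (4) is therefore the letterwise union of the words
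$$\mathbf x^{\,t_k-s_i}\ \mathbf t_k\ \mathbf y^{\,t-t_k-1}\,v,\qquad i\le k\le n,$$
where $\mathbf t_k=\mathbf g$ if $b_k=b_i$, and $\mathbf t_k=\mathbf z$ otherwise.

Call an agent *dominant* in a group if it fires earliest, when $\mathbf x\le\mathbf y$, or latest, when $\mathbf y\le\mathbf x$. The displayed words form a chain, and the dominant agents contribute its greatest word. By Lemma 5, condition (4) says exactly that

> the dominant agents of $\{i,\dots,n\}$ have parity $b_i$.

Suppose this holds for every $i$. If some $k>i$ were dominant in $\{i,\dots,n\}$, it would also be dominant in $\{i+1,\dots,n\}$. It would then have both parities $b_i$ and $b_{i+1}$, which is impossible. Thus $i$ is the only dominant agent, and $t_i\ne t_k$ for all $k>i$.

So in any solution, exactly one agent fires per decrement. The execution is faithful and infinite, and the machine does not halt.

Conversely, suppose the machine does not halt. Follow its computation, firing the agents of each phase in the order $1,\dots,n$ if $\mathbf x\le\mathbf y$, and in the reverse order otherwise. Then $i$ is the only dominant agent of $\{i,\dots,n\}$, so every requirement (4) holds.

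The instance is thus solvable exactly when the machine does not halt. Hence (iii) implies (i). ∎
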